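# Evolution with Recombination: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kanade (2011) added recombination to Valiant's model of evolution and proved that $T$ steps of a parallel correlational statistical query (CSQ) algorithm can be simulated in $O(T\log^2(n/\epsilon))$ generations. We give a short, self-contained proof. Selection is applied once to rescaled copies of the queries, and each child then inherits the union of its parents' records of which copies survived. Counting the survivors answers the queries. The proof needs no intermediate query model, no mating schedule and no concentration inequality. It gives the bound $O(T\log(n/\epsilon))$ and uses a single fixed tolerance.**

***Keywords*—evolvability; recombination; statistical queries**

## I. Introduction

How many generations does natural selection need to produce a complex function? Valiant [1] made this question precise by treating a genome as a hypothesis, and its fitness as its correlation with an unknown ideal function. Feldman [2] proved that what can evolve in this model is exactly what can be learned from correlational statistical queries. His simulation handles the queries one after another.

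Fisher [3] and Muller [4] argued that sex saves time, because gains made in different individuals can be brought together in their descendants. Kanade [5] turned this argument into a theorem: with recombination, a parallel CSQ algorithm that takes $T$ steps can be simulated in $O(T\log^2(n/\epsilon))$ generations. We reprove his theorem, in his model, in a slightly stronger form.

**Theorem 1.** *A concept class that has a parallel CSQ learning algorithm with $T$ steps is evolvable with recombination in $O(T\log(n/\epsilon))$ generations. The tolerance can be taken to be the same for all pairs of parents.*

As in [5], all resources are polynomially bounded and the starting population is chosen by the reduction.

*Related Work:* The proof in [5] has two stages.

1. The algorithm is converted into one that asks only for the signs of correlations (the ZCSQ model). This stage rests on work of Feldman [6], costs a logarithmic factor, and is deferred to the full version of that paper.
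2. Individuals take the roles of processors and mate according to a binary tree. Chernoff bounds control the frequency of every type, with errors that compound from level to level. The queries accumulate in the evolving function, and two tolerance values are used.

Reyzin's survey [7] states the theorem with the bound of [5]. Kanade's thesis [8] is a longer study of evolvability, and Snir and Yohay [9] give a reduction from parallel CSQ learning for a different mechanism, horizontal gene transfer. We have not consulted the full texts of [8] and [9], so our comparisons are with [5].

We borrow several ideas. Storing a learner's transcript in the genome, and using the selection tolerance to compare a scaled query with a threshold, go back to Feldman [2], [6]. The division into one phase per parallel step is from [5]. Spreading information through random contacts is standard in distributed computing [10]. The Markov chain that arises is the two-parent Wright–Fisher chain of Chang [11], who showed that after logarithmically many generations each individual is, with high probability, an ancestor of everyone or of no one. We prove the crude version of this fact that we need.

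*Our Contributions:* Three observations replace the two stages above.

1. Against parents of performance zero and with tolerance $1/N$, the function $\phi/j$ survives roughly when $\mathrm{Perf}(\phi)/j\ge -1/N$. The set of survivors among $j=\pm1,\dots,\pm N$ therefore gives the *value* of $\mathrm{Perf}(\phi)$, and sign queries are unnecessary.
2. If children inherit unions, each record can be followed separately, and it soon belongs to everyone or to no one. No frequencies have to be balanced. The population ends each phase exactly identical, even if selection treats borderline cases inconsistently.
3. A child can inherit records from both parents while computing the function of just one. Such a child is always feasible, so selection plays no part in the communication.

Sections II and III give the definitions, and Section IV contains the entire proof. Section V gives applications and Section VI discusses limitations.

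## II. Evolution Model

The model is that of [5]. Fix an instance space $X$ with size parameter $n$, a distribution $D$ on $X$, a class $C$ of functions $X\to\{-1,1\}$, a target $f\in C$ and an accuracy $0<\epsilon<1$. "Polynomial" means polynomial in $n$ and $1/\epsilon$, and logarithms are to base 2.

A *representation* is a string that describes an efficiently evaluatable randomized boolean function. We identify that function with its expectation $r:X\to[-1,1]$, so the zero function is a fair coin. Different strings may compute the same function. The *performance* of $r$ is
$$\mathrm{Perf}(r)=\mathbb E_{x\sim D}[f(x)r(x)],$$
which is linear in $r$.

### A. Recombinator

**Definition 1** (Recombinator). A recombinator is a polynomial-time algorithm, possibly randomized, that maps two representations and $\epsilon$ to a multiset $\mathrm{Desc}(r_1,r_2)$ of representations. We omit $\epsilon$ from the notation.

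### B. Selection

Selection sees estimates $\widehat{\mathrm{Perf}}(r)$ that are within $\eta$ of $\mathrm{Perf}(r)$, where $1/\eta$ is polynomially bounded. We allow the errors to be adversarial and to change from call to call.

Selection also uses an efficiently computable *tolerance* $t=t(r_1,r_2)\in[0,1]$. It must satisfy $tl\le 1/t\le tu$ for polynomials $tl,tu$ with $tu\le tl^{O(1)}$. A descendant $r\in\mathrm{Desc}(r_1,r_2)$ is *feasible* if
$$\widehat{\mathrm{Perf}}(r)\ge\min\{\widehat{\mathrm{Perf}}(r_1),\widehat{\mathrm{Perf}}(r_2)\}-t.$$
Write $\Delta=\mathrm{Perf}(r)-\min\{\mathrm{Perf}(r_1),\mathrm{Perf}(r_2)\}$. Whatever the errors are,
$$\Delta\ge -t+2\eta\ \Rightarrow\ r\text{ is feasible},\qquad \Delta<-t-2\eta\ \Rightarrow\ r\text{ is infeasible}.\tag{1}$$

**Definition 2** (Evolutionary Step). A population is a multiset of $m$ representations. The next generation is formed by repeating the following until it has $m$ members. Two parents are drawn uniformly and independently from the current population. If they have feasible descendants, a uniformly random one of these joins the next generation.

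**Definition 3** (Evolvability). The class $C$ is *evolvable with recombination* under $D$ in $g$ generations, with initialization, if one can choose a representation class, a recombinator, a tolerance, an accuracy $\eta$ and a starting population of polynomial size so that the following holds. For every $\epsilon$ and every $f\in C$, with probability at least $1-\epsilon$, a representation of performance at least $1-\epsilon$ appears within $g$ generations.

## III. Statistical Query Learning Models

Correlational statistical queries [2], [12] are a special case of Kearns's statistical queries [13]. A query is an efficiently evaluatable function $\phi:X\to[-1,1]$. A *$\tau$-valid* answer is any number within $\tau$ of $\mathrm{Perf}(\phi)$.

**Definition 4** (Parallel CSQ Learning). A $(\tau,T)$-parallel CSQ algorithm runs $p$ processors for $T$ synchronous steps. In a step, each processor may ask one query, compute for polynomial time and broadcast a message. The algorithm *learns* $C$ under $D$ if, for every $\epsilon$, every $f\in C$ and all $\tau$-valid answers, it outputs an efficiently evaluatable $h$ with $\mathrm{Perf}(h)\ge1-\epsilon$. The quantities $p$, $T$ and $1/\tau$ are polynomially bounded.

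The definition allows no failure probability, so any coins of the algorithm may be fixed. By padding, we assume that there are exactly $T\ge1$ steps with $p$ queries each. By decreasing $\tau$, we assume that $1/\tau\ge1$ is itself a polynomial.

A *transcript* $z$ of length $|z|\le T$ lists the $p$ answers received in each of the first $|z|$ steps. Replaying the processors on $z$ yields, in polynomial time, the next queries $\phi^z_1,\dots,\phi^z_p$ if $|z|<T$, and the output $h_z$ if $|z|=T$. To define these for arbitrary $z$, we enforce the time bounds and replace malformed outputs by zero. This is all that we use about the algorithm.

## IV. Reduction to Evolution

We prove Theorem 1 in the following quantitative form.

**Theorem 2.** *Suppose that a $(\tau,T)$-parallel CSQ algorithm with $p$ processors learns $C$ under $D$. Then $C$ is evolvable with recombination under $D$, with initialization and a fixed tolerance, in $T(16\lceil\log m\rceil+2)+1$ generations. Here $m=O(Tp^2/(\tau^2\epsilon))$ is the population size.*

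Each parallel step is simulated by a phase that starts from $m$ copies of the current transcript and has three parts.

1. *Test.* Each child is a scaled query that has survived selection, and it carries a mark saying which one.
2. *Pool.* For $d$ generations, each child inherits all the marks of both parents.
3. *Read.* Everyone now has the same marks and computes the same answers from them.

Let $N$ be the least power of two with $N\ge2/\tau$, and set
$$t=\frac1N,\qquad \eta=\frac1{2N^2}.$$
This tolerance is admissible because $2/\tau\le N\le(2/\tau)^2$. The set of *marks* is
$$J=\{0\}\cup\{(i,j): 1\le i\le p,\ j\in\{\pm1,\dots,\pm N\}\}.$$
Fix an order on $J$ in which $0$ is least, and put
$$Q=|J|=2pN+1,\qquad m=\lceil 3TQ^2/\epsilon\rceil,\qquad d=16\lceil\log m\rceil.$$
For a transcript $z$ with $|z|<T$, each mark $u$ names a function $g^z_u$:
$$g^z_0=0,\qquad g^z_{(i,j)}=\phi^z_i/j.$$
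A set $S\subseteq J$ is decoded as the answer vector $a(S)$ with entries
$$a_i(S)=\frac1N\sum_{j:\,(i,j)\in S}\mathrm{sgn}(j).$$

We use transcripts whose entries are multiples of $1/N$ in $[-1,1]$. There are three kinds of representations:

- a transcript $z$, which computes the zero function;
- a triple $(z,c,S)$ with $|z|<T$, $0\le c\le d$ and $\emptyset\ne S\subseteq J$, which computes $g^z_{\min S}$;
- a hypothesis $h_z$ with $|z|=T$.

The starting population is $m$ copies of the empty transcript. The recombinator is as follows, where $\circ$ denotes appending.

| Rule | Parents | Condition | Descendants |
|---|---|---|---|
| Test | $z$ and $z$ | $\lvert z\rvert<T$ | $(z,0,\{u\})$ for each $u\in J$ |
| Pool | $(z,c,S)$ and $(z,c,S')$ | $c<d$ | $(z,c+1,S\cup S')$ |
| Read | $(z,d,S)$ and $(z,d,S)$ | $0\in S$ | $z\circ a(S)$ |
| Output | $z$ and $z$ | $\lvert z\rvert=T$ | $z$ and $h_z$ |

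For every other pair, $\mathrm{Desc}(r_1,r_2)=\{r_1\}$. The recombinator and the functions represented are computable in polynomial time.

Every list of descendants contains one that computes the same function as a parent. For Test this is the child with mark $0$. For Pool it holds because $\min(S\cup S')$ is $\min S$ or $\min S'$. For Read, the child and its parents all compute zero. In the remaining cases a parent is on the list. Such a descendant has $\Delta\ge0\ge-t+2\eta$, so it is feasible by (1). Hence **every pair of parents has a child**, and the parents of the $m$ children in a generation are independent and uniform.

Fix $z$ with $|z|<T$. Call a mark $u$
$$\textit{safe}\ \text{ if }\ \mathrm{Perf}(g^z_u)\ge-\frac1N+\frac1{N^2},\qquad \textit{lethal}\ \text{ if }\ \mathrm{Perf}(g^z_u)<-\frac1N-\frac1{N^2}.$$
The parents in the Test rule have performance zero. By (1), a child with a safe mark is then always feasible, and a child with a lethal mark never is. The mark $0$ is safe. Our first claim shows that the fate of the remaining marks does not matter.

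**Claim 1.** *If $S$ contains every safe mark and no lethal mark, then $a_i(S)$ is a $\tau$-valid answer to $\phi^z_i$ for every $i$.*

*Proof:* Let $v=\mathrm{Perf}(\phi^z_i)$. Replacing $\phi_i^z$ by $-\phi_i^z$ and each $j$ by $-j$ negates both $v$ and $a_i(S)$, so we may assume $0\le v\le1$. All $N$ marks $(i,j)$ with $j>0$ are then safe. Therefore $Na_i(S)$ is the number of $\ell\in\{1,\dots,N\}$ for which $(i,-\ell)\notin S$.

The function named by $(i,-\ell)$ has performance $-v/\ell$.

- If $\ell\ge Nv+1$, then $\frac v\ell\le\frac1N-\frac1{N\ell}\le\frac1N-\frac1{N^2}$, so the mark is safe.
- If $\ell<Nv-1$, then $\frac v\ell>\frac1N+\frac1{N\ell}\ge\frac1N+\frac1{N^2}$, so the mark is lethal.

Thus $Nv-2\le Na_i(S)\le Nv+1$, and $|a_i(S)-v|\le2/N\le\tau$. ∎

During pooling, a child lacks a given mark exactly when both parents lack it. The number $K_c$ of carriers of that mark after $c$ pooling steps is therefore a Markov chain, with transitions
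$$K_{c+1}\sim\mathrm{Bin}\big(m,\ 1-(1-K_c/m)^2\big).\tag{2}$$

**Claim 2.** *For $m\ge2$ and $d=16\lceil\log m\rceil$, the chain (2) satisfies the following.*

*(a) Whatever the distribution of $K_0$, we have $\Pr[0<K_d<m]\le1/m$.*

*(b) If $K_0\ge B$ for some $B\sim\mathrm{Bin}(m,q)$ with $q>0$, then $\Pr[K_d=0]\le1/(qm)$.*

*Proof:* Let $W(k)=(m-k)/(k+1)$, which is nonnegative and decreasing on $\{0,\dots,m\}$. Since $\binom mkW(k)=\binom m{k+1}$, a standard calculation gives, for $B\sim\mathrm{Bin}(m,q)$,
$$\mathbb E\,W(B)=\sum_{k=0}^{m-1}\binom m{k+1}q^k(1-q)^{m-k}=\frac{1-q}q\Pr[B\ge1]\le\frac{1-q}q.\tag{3}$$
For $k\ge1$, put $y=1-k/m$ and apply (3) with success probability $1-y^2$. As $y/(1+y)\le1/2$,
$$\mathbb E[W(K_{c+1})\mid K_c=k]\le\frac{y^2}{1-y^2}\le\frac{y}{2(1-y)}=\frac{k+1}{2k}\,W(k).\tag{4}$$

The state $0$ is absorbing, so (4) shows that $\mathbb E\,W(K_c)$ never increases. Since $W(0)=m$, part (b) follows from
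$$m\Pr[K_d=0]\le\mathbb E\,W(K_d)\le\mathbb E\,W(K_0)\le\mathbb E\,W(B)\le1/q.$$

For (a), let $V$ agree with $W$ except that $V(0)=0$. We check that
$$\mathbb E[V(K_{c+1})\mid K_c=k]\le\tfrac78V(k)$$
for every $k$. This is trivial for $k=0$, and for $k\ge2$ it follows from (4). For $k=1$, the chain moves to $0$ with probability $(1-1/m)^{2m}\ge1/16$. Passing from $W$ to $V$ in (4) therefore saves at least $m/16$, and $V(1)-m/16\le\frac78V(1)$ because $V(1)\le m/2$.

Finally, $V\le m$ everywhere and $V(k)\ge1/m$ for $0<k<m$. As $(7/8)^{16}<1/8$,
$$\Pr[0<K_d<m]\le m\,\mathbb E\,V(K_d)\le m^2(7/8)^d\le1/m.\qquad∎$$

*Proof (of Theorem 2):* Condition on any history that ends with $m$ copies of a transcript $z$ with $|z|<T$. The next step uses the Test rule, and the $d$ steps after it use the Pool rule.

No lethal mark appears in the Test step, so none appears during pooling. Now let $u$ be safe. We may choose each child in the Test step by shuffling the $Q$ descendants afresh and taking the first feasible one. The number of shuffles that put the mark $u$ first has distribution $\mathrm{Bin}(m,1/Q)$, and each of them produces a carrier of $u$. So Claim 2(b) applies to $u$ with $q=1/Q$.

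Apply Claim 2(a) to every mark and Claim 2(b) to every safe mark. Except with probability $Q/m+Q^2/m\le2Q^2/m$, after pooling each mark is carried by everyone or by no one, and each safe mark is carried by everyone. The population is then $m$ copies of a single triple $(z,d,S)$, where $S$ contains every safe mark (including $0$) and no lethal mark. The Read step turns it into $m$ copies of $z\circ a(S)$. By Claim 1, the appended answers are $\tau$-valid.

After $T$ phases of $d+2$ generations each, except with probability $2TQ^2/m$, the population is $m$ copies of a complete transcript $z$ with $\tau$-valid answers. Then $\mathrm{Perf}(h_z)\ge1-\epsilon>0$, so $h_z$ is feasible in the Output rule by (1). Each of the next $m$ children is $h_z$ independently with probability $1/2$. The total probability of failure is at most
$$2TQ^2/m+2^{-m}\le3TQ^2/m\le\epsilon.\qquad∎$$

Since $m$ is polynomially bounded, $\log m=O(\log(n/\epsilon))$, and Theorem 1 follows.

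*Remark 1:* Theorem 3 of [5] restates the main result for algorithms whose oracle must return $1$ when $\mathrm{Perf}(\phi)\ge\tau$ and $0$ when $\mathrm{Perf}(\phi)\le-\tau$. Its bound is $O(T\log(1/\tau)(\log p+\log(n/\epsilon)))$. The sign of a $(\tau/2)$-valid answer implements that oracle, so Theorem 2 implies this statement too.

*Remark 2:* Our representations implicitly record $\epsilon$, which may be rounded down to a power of two. As in [5], one can start instead from a symbol $\perp$ that does not depend on $\epsilon$. It computes zero, and the only descendant of $(\perp,\perp)$ is the empty transcript for the given $\epsilon$. This costs one generation.

*Remark 3:* The construction makes no use of $D$. A learner that works for a family of distributions gives a single evolutionary algorithm for that family. Any advice the learner needs is passed on unchanged.

## V. Applications

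Any learner with a constant number of parallel steps gives evolution in $O(\log(n/\epsilon))$ generations. Both examples below are taken from [5].

### A. Evolving Conjunctions

Kanade [5, Section V-A] states that, for each fixed distribution, conjunctions have a parallel CSQ learner with constantly many steps, given advice about the distribution. With that learner, Theorem 2 evolves conjunctions in $O(\log(n/\epsilon))$ generations.

### B. Evolving Halfspaces

Let $D$ be radially symmetric on $\mathbb R^n\setminus\{0\}$, and let $f(x)=\mathrm{sgn}(w\cdot x)$ with $\|w\|=1$, as in [5], [14]. A homogeneous halfspace whose normal makes angle $\theta$ with $w$ has performance $1-2\theta/\pi$. In particular, $\mathrm{sgn}(x_i)$ has performance $(2/\pi)\arcsin w_i$.

Ask these $n$ queries in one step with $\tau=\epsilon/(2n)$, and from the answers $a_i$ form $w'_i=\sin(\pi a_i/2)$. Then $\|w'-w\|\le\pi\tau\sqrt n/2<\epsilon$. The angle between $w'$ and $w$ is at most $\arcsin\epsilon\le\pi\epsilon/2$, so $\mathrm{sgn}(w'\cdot x)$ has performance at least $1-\epsilon$. These halfspaces therefore evolve in $O(\log(n/\epsilon))$ generations.

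## VI. Discussion and Future Work

Kanade [5, Section VI] suspected that the dependence of the tolerance on the parents was not essential to his result. Theorem 2 confirms this for the simulation of parallel algorithms.

Our argument uses the fact that the model compares a child with its *less* fit parent, since this is what makes pooling always feasible. It would be interesting to find an equally short proof with fixed tolerance when the comparison is with the fitter parent.

We have not optimized constants. In particular, we do not recover the exact count $T(\log p+2)+1$ in the intermediate result of [5] for sign queries (Proposition 1 there). Like the original reduction, ours needs initialization and stores a learner's transcript in the genome. It shows what the model permits, and is not proposed as a biological mechanism.
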